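\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cs}{c_{\mathrm{sure}}}
\begin{document}

\title{Sure Capture in Concurrent Cops and Robbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Konstantinidis and Kehagias proved that, when cops and robber move simultaneously, the classical number $c(G)$ of cops still captures the robber \emph{with probability one}. They asked how much larger the number $\cs(G)$ of cops needed for \emph{sure} capture can be. For connected graphs with $n$ nodes we obtain three results.
\begin{enumerate}
\item There are explicit \emph{cop-win} graphs of maximum degree at most $10$ with $\cs(G)=\Omega(\sqrt n/\log^{3/2}n)$. The same bound is attained by subcubic graphs with $c(G)=2$.
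\item For $10\le\Delta<n$, cop-win graphs with at most $n$ nodes, maximum degree at most $\Delta$ and diameter $O(\log n)$ can have $\cs(G)=\Omega(\sqrt{n\Delta}/\log^{3/2}n)$.
\item Every graph of maximum degree $\Delta$ and diameter $D$ satisfies $\cs(G)=O(D\sqrt{n\Delta}\log^3n)$. So, among graphs of polylogarithmic diameter, the examples are extremal up to polylogarithmic factors.
\end{enumerate}
The lower bounds also hold for the surrounding cop number.
\end{abstract}

\section{Introduction}\label{sec1}

The subject of this paper is the \emph{concurrent cops and robber} game (CCCR) of Konstantinidis and Kehagias \cite{KK}, the simultaneous-move version of the turn-based game (TBCR) of \cite{NW,Q}. The main theorem of \cite{KK} says that the two games have the same cop number. In its proof the cops guess the robber's moves at random, so capture is only \emph{almost sure}. Section 6 of \cite{KK} asks whether the ratio or the difference between the sure and almost sure cop numbers can be bounded, by a constant or in terms of the size of the graph.

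Complete graphs show that no constant will do, but only because the robber has many exits. The real question is what happens when he has few. A theorem of Jungeblut, Schneider and Ueckerdt \cite{JSU} implies that the sure cop number is unbounded on subcubic graphs of cop number two. We show that there are $n$-node graphs of maximum degree at most $10$ on which \emph{one} cop captures almost surely, while sure capture takes $n^{1/2-o(1)}$ cops. More generally, among graphs of maximum degree at most $\Delta$ (where $10\le\Delta<n$) and polylogarithmic diameter, the largest ratio and the largest difference are both $\sqrt{n\Delta}$, up to polylogarithmic factors.

Section \ref{sec2} fixes notation and describes the operation from which our graphs are built. Section \ref{sec3} contains the constructions and the main result, Theorem \ref{main}. Section \ref{sec4} gives upper bounds, which are concurrent counterparts of recent bounds of Erde \cite{E}. Earlier work is discussed in Section \ref{sec5}, and open questions in Section \ref{sec6}.

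\section{Preliminaries}\label{sec2}

Games are played on finite, simple, connected graphs with at least two nodes. We write $u\simeq v$ when $u$ and $v$ are equal or adjacent. A \emph{walk} is a sequence of nodes with $v_{t-1}\simeq v_t$ for all $t$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{The Games and Their Cop Numbers}

In CCCR, $K$ cops and a robber start at given nodes. In round $t\ge1$, knowing all earlier positions, cop $i$ moves to $x^i_t\simeq x^i_{t-1}$, and at the same time the robber moves to $y_t\simeq y_{t-1}$. The robber is captured if some $i$ has $x^i_t=y_t$, or has $x^i_t=y_{t-1}$ and $x^i_{t-1}=y_t$ (capture \emph{en passant}). Put $X_t=\{x^1_t,\dots,x^K_t\}$ and $X_{-1}=X_0$.

\begin{definition}
The \emph{sure cop number} $\cs(G)$ is the least $K$ such that, from every initial position, $K$ cops have a strategy under which every possible play of CCCR ends in capture.
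\end{definition}

Such a strategy can be taken deterministic: after each history, always use one fixed move of positive probability.

The least number of cops that capture with probability one is the TBCR cop number $c(G)$ \cite[Theorem 3.7]{KK}. Against fewer than $c(G)$ cops, the robber strategy of \cite[Lemmas 3.5 and 3.6]{KK} avoids capture altogether from a suitable initial position. Hence the \emph{limit sure} cop number of \cite{KK} also equals $c(G)$, and only the comparison of $\cs$ with $c$ remains. A graph with $c(G)=1$ is \emph{cop-win}.

In the turn-based \emph{surrounding} game \cite{B}, the robber may not end his turn on a cop, and the cops win by occupying all his neighbors. The least number of cops that can do so is denoted by $\sigma(G)$. The next notion bounds both parameters from below.

\begin{definition}
The robber \emph{eludes} $K$ cops on $G$ if there is a rule which, for any $K$ cop walks, selects nodes $y_0,y_1,\dots$ such that, for every $t\ge 0$:
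\begin{enumerate}
\item $y_t$ depends only on the cop positions at times $0,\dots,t$;
\item $y_{t+1}$ is adjacent to $y_t$;
\item $y_t\notin X_{t-1}\cup X_t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{elude}
If the robber eludes $K$ cops on $G$, then $\cs(G)>K$ and $\sigma(G)>K$.
\end{lemma}

\begin{proof}
Place the cops anywhere, let the rule select $y_0$, and fix a deterministic CCCR cop strategy. The history before round $t$ determines the cop positions at time $t$, and the rule then determines $y_t$. This defines an infinite play consistent with the strategy, and condition 3 excludes both kinds of capture. In the surrounding game the robber can apply the rule directly. While he is at $y_t$, his neighbor $y_{t+1}$ is unoccupied both before and after the cops move.
\end{proof}

A node $v$ is \emph{dominated} by $p\ne v$ if the closed neighborhoods satisfy $N[v]\subseteq N[p]$. A graph is cop-win if and only if it can be reduced to one node by repeatedly deleting a dominated node \cite{NW,Q}. A \emph{retraction} of $G$ onto an induced subgraph $H$ is a map $V(G)\to V(H)$ which preserves $\simeq$ and fixes $V(H)$. We need a special case of a result of Berarducci and Intrigila \cite{BI}.

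\begin{lemma}\label{forest}
If $G$ retracts onto $H$, $c(H)\le2$ and $G-V(H)$ is a forest, then $c(G)\le2$.
\end{lemma}

\begin{proof}
Two cops catch the image of the robber in $H$, and one of them follows that image from then on. The robber can no longer use $H$, so he is confined to one tree of $G-V(H)$. The other cop catches him there.
\end{proof}

\subsection{Registers and Lifts}

Let $B$ be a graph, the \emph{base}, in which each node $b$ is assigned a finite set $S(b)$ of \emph{registers}. We say that $b$ \emph{carries} the members of $S(b)$.

\begin{definition}
The \emph{lift} $B[S]$ has a node $(b,\alpha)$ for every $b\in V(B)$ and every $\alpha:S(b)\to\{0,1\}$. Nodes $(b,\alpha)$ and $(b',\alpha')$ are adjacent when $bb'$ is an edge of $B$ and $\alpha,\alpha'$ agree on $S(b)\cap S(b')$.
\end{definition}

Thus a token walking in $B[S]$ chooses the value of a register when it picks the register up, and \emph{cannot change that value while it carries the register}. If $bb'$ is an edge, then $(b,\alpha)$ has $2^{|S(b')\setminus S(b)|}$ neighbors over $b'$. If $B$ is connected and some node carries nothing, then $B[S]$ is connected and its diameter is at most twice that of $B$.

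\begin{lemma}\label{lift}
\begin{enumerate}
\item If $b$ is dominated by $p$ in $B$ and $S(p)\subseteq S(b)$, then $(b,\alpha)$ is dominated by $(p,\alpha|_{S(p)})$ in $B[S]$.
\item If $\rho$ retracts $B$ onto $B'$ and $S(\rho(b))\subseteq S(b)$ for all $b$, then the map $(b,\alpha)\mapsto(\rho(b),\alpha|_{S(\rho(b))})$ retracts $B[S]$ onto $B'[S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(b,\alpha)\simeq(b',\alpha')$ exactly when $b\simeq b'$ and $\alpha,\alpha'$ agree where both are defined. Restricting $\alpha$ or $\alpha'$ preserves this agreement.
\end{proof}

Finally, $G^{(q)}$ denotes the graph obtained from $G$ by replacing each node by a clique of $q$ copies, and joining all copies of adjacent nodes. Copies of one node dominate each other, so $G^{(q)}$ is cop-win whenever $G$ is.

\section{Lower Bounds on the Sure Cop Number}\label{sec3}

The robber will run around a fixed cycle of the base and write bits into the registers he picks up. We design the base so that a recently written register is carried by every node near him. A cop who holds the wrong value then has no time to correct it. To capture the robber, a cop must therefore predict many consecutive bits.

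\subsection{The Robber's Strategy}

\begin{definition}\label{track}
Let $h\ge1$. An \emph{$h$-track} in $(B,S)$ consists of a sequence $\gamma_0,\gamma_1,\dots$ of successively adjacent nodes, \emph{writing times} $1\le s_1<s_2<\cdots$, and registers $m_a\in S(\gamma_{s_a})\setminus S(\gamma_{s_a-1})$, with the following property. Whenever $s_a\le T<s_{a+h}$, every node within distance $T-s_a$ of $\gamma_T$ carries $m_a$.
\end{definition}

\begin{lemma}\label{robber}
If $(B,S)$ has an $h$-track and $1\le K\le q2^{h-3}/h$, then the robber eludes $K$ cops on $B[S]^{(q)}$.
\end{lemma}

\begin{proof}
We first choose the robber's walk $(\gamma_t,\alpha_t)$ in $B[S]$, and then choose the copies. We project the cops to $B[S]$ as well.

\noindent\underline{\textbf{Part 1}}. At time $s_a$ the robber gives register $m_a$ a value $z_a$, chosen below. In all other cases, including time $0$, he gives the value $0$ to a register that he picks up.

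Say that a cop \emph{matches} write $a$ if at time $s_a$ he carries $m_a$ with value $z_a$. Let $r_i(0)=0$. Let $r_i(a)=r_i(a-1)+1$ if cop $i$ matches write $a$, and $r_i(a)=0$ otherwise. Put
\[
\lambda=2-\frac1h,\qquad \Phi_a=\sum_{i=1}^K\lambda^{r_i(a)}.
\]
Knowing the cop positions at time $s_a$, the robber chooses $z_a$ to minimize $\Phi_a$. Each cop matches for at most one of the two choices, so averaging over them gives
\[
\Phi_a\le\sum_{i=1}^K\frac{\lambda^{r_i(a-1)+1}+1}{2}
=\Bigl(1-\frac1{2h}\Bigr)\Phi_{a-1}+\frac K2 .
\]
Since $\Phi_0=K$, induction yields $\Phi_a\le Kh\le q2^{h-3}$ for all $a$. By Bernoulli's inequality, $\lambda^{h-1}>2^{h-2}$. Therefore
\begin{equation}\label{few}
\text{for every $a$, fewer than $q/2$ cops have } r_i(a)\ge h-1 .
\end{equation}

\noindent\underline{\textbf{Part 2}}. Let $T>s_h$ and $T'\in\{T-1,T\}$. Let $a$ and $a'$ be the numbers of writing times up to $T$ and $T'$, so that $a\ge h$ and $a'\in\{a-1,a\}$. Suppose that cop $i$ is at $(\gamma_T,\alpha_T)$ at time $T'$.

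Take any $e$ with $a-h<e\le a'$. Then $s_e\le T'\le T<s_{e+h}$. Throughout the period $[s_e,T']$, the cop's base node is within distance $T-s_e$ of $\gamma_T$. So he carries $m_e$ throughout this period, and its value at time $s_e$ is already $\alpha_T(m_e)$. The same argument, applied to the robber during $[s_e,T]$, gives $\alpha_T(m_e)=z_e$. Hence the cop matches write $e$. It follows that $r_i(a')\ge a'-a+h\ge h-1$.

By (\ref{few}), at each of the times $T-1$ and $T$ fewer than $q/2$ cops stand on copies of $(\gamma_T,\alpha_T)$. Some copy is therefore outside $X_{T-1}\cup X_T$, and the robber takes it. It is adjacent to his previous position.

This works for all $T>s_h$. To make it work from the outset, the robber prefixes $s_h+1$ imaginary rounds in which the cops stand at their initial nodes.
\end{proof}

To verify Definition \ref{track} we use the following observation. Call a nonnegative integer function $\varphi$, defined on the nodes carrying $m$, a \emph{margin} for $m$ if it changes by at most one along each edge between such nodes, and vanishes at each such node that has a neighbor not carrying $m$. By induction on $\varphi(b)$,
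\begin{equation}\label{margin}
\text{every node within distance $\varphi(b)$ of $b$ carries $m$.}
\end{equation}

\subsection{The Register Sets}

Fix $h\ge1$ and put
\[
w=2h+3,\qquad M=w+2 .
\]
The registers are $1,\dots,M-1$, and their names are read modulo $M-1$. For an integer $k\ge0$, let $i=k\bmod M$ and $\ell=\max\{w-\lfloor k/M\rfloor,0\}$, and define the list
\[
S_k=(i-\ell+1,\ i-\ell+2,\ \dots,\ i).
\]
Its $\ell$ entries are distinct, and we regard them as ordered from \emph{oldest} to \emph{newest}. We also treat $S_k$ as a set. It is empty for $k\ge wM$. For $k<wM$, the definition gives three rules.
\begin{enumerate}
\item[(R1)] $S_{k+M}$ is $S_k$ without its oldest entry.
\item[(R2)] $S_{k+1}$ is $S_k$ without its oldest entry and, if $i<M-1$, with the register $i+1\notin S_k$ appended.
\item[(R3)] $S_{k+M-1}$ is $S_k$ without its newest entry $i$ if $i>0$, and equals $S_k$ if $i=0$.
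\end{enumerate}
For a register $m\in\{1,\dots,M-1\}$ belonging to $S_k$, let
\[
f_m(k)=(k-m)\bmod M,\qquad g_m(k)=\text{the number of entries of $S_k$ older than $m$.}
\]

\begin{lemma}\label{fg}
Let $m\in S_k$, $k'\ge0$ and $|k'-k|\in\{1,M-1,M\}$.
\begin{enumerate}
\item If $m\in S_{k'}$ and $k'>k$, then from $k$ to $k'$ the pair $(f_m,g_m)$ changes by $(1,-1)$, $(-1,0)$ or $(0,-1)$, according as $k'-k$ is $1$, $M-1$ or $M$.
\item If $m\notin S_{k'}$, then either $k'-k\in\{1,M\}$ and $g_m(k)=0$, or $k'-k\in\{-1,M-1\}$ and $f_m(k)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The smaller of $k,k'$ is less than $wM$, so (R1)--(R3) apply. They give the stated changes of $g_m$, and the stated changes of $f_m$ clearly hold modulo $M$. A list ending in $m-1$ has fewer than $M-1$ entries and so does not contain $m$. Hence $f_m$ never equals $M-1$, and the changes hold as integers.

For part 2, the rules show that passing to $k-M$ or $k-M+1$ loses no register. Passing to $k+1$ or $k+M$ loses only the oldest one. Passing to $k-1$ or $k+M-1$ loses only the register $k\bmod M$, and loses nothing when that residue is $0$.
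\end{proof}

\subsection{A Cop-Win Graph}

The base $B_h$ is a triangular lattice wound into a helix, with a cap at one end. Its nodes are $0,1,\dots,(w+1)M-1$, and node $k$ carries $S_k$. Two nodes are adjacent when they differ by $1$, $M-1$ or $M$.

The last $M$ nodes $v_i=wM+i$ ($0\le i<M$) carry nothing, and so far they induce a cycle. We add all missing edges $v_iv_j$ with $i\ne j$ and $i+j\in\{M-1,M\}$. These $M$ nodes now induce the square of the path $v_0,v_{M-1},v_1,v_{M-2},\dots$, which we call the \emph{cap}. Let $G_h=B_h[S]$.

\begin{lemma}\label{Gh}
The graph $G_h$ is cop-win. It has $n_h=(2h+5)(4^{h+2}-1)$ nodes, maximum degree at most $10$ and diameter $O(h)$.
\end{lemma}

\begin{proof}
Delete the base nodes $k=0,1,\dots,wM-1$ in this order. When its turn comes, $k$ has exactly the neighbors $k+1$, $k+M-1$ and $k+M$. The last of these is adjacent to the other two, so it dominates $k$. Also $S_{k+M}\subseteq S_k$. By Lemma \ref{lift}, each node over $k$ is dominated by a node over $k+M$ and can be deleted. What finally remains is the cap. It is cop-win, because an end node of the square of a path is dominated.

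Each list length $0,\dots,w$ occurs at $M$ base nodes, so $G_h$ has $M(2^{w+1}-1)=n_h$ nodes. For $k<wM$, a node over $k$ has at most two neighbors over each of $k+1$, $k-1$, $k-M+1$, $k-M$, and one over each of $k+M-1$, $k+M$. A node of the cap has at most four neighbors in the cap and at most six outside it. Finally, every base node is within distance $w$ of the cap, which has $M$ nodes.
\end{proof}

\begin{lemma}\label{Gtrack}
$(B_h,S)$ has an $h$-track.
\end{lemma}

\begin{proof}
Let $\gamma_t=t\bmod M$; note that $M-1$ and $0$ are adjacent. The writing times are the positive integers not divisible by $M$, and $m_a=s_a\bmod M$. By (R2), this register is picked up at time $s_a$.

Let $m=m_a$, $s_a\le T<s_{a+h}$ and $d=T-s_a$. Since $s_{a+h}-s_a\le h+1$, we have $d\le h$. At time $s_a$ there are $w-1$ entries older than $m$, and each step of $\gamma$ removes at most the oldest entry. So $\gamma_T$ carries $m$, and
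\[
f_m(\gamma_T)=d,\qquad g_m(\gamma_T)\ge w-1-d\ge d .
\]
The edges added in the cap meet no node carrying $m$, so $\min\{f_m,g_m\}$ is a margin by Lemma \ref{fg}. Now apply (\ref{margin}).
\end{proof}

\subsection{A Subcubic Graph}

The base $B'_h$ is a subdivided hexagonal lattice, wound in the same way. Take nodes $P_k$ for $0<k\le(w+1)M$ and $Q_k$ for $0\le k<(w+1)M$. Join $Q_k$ to each of $P_k$, $P_{k+1}$ and $P_{k+M}$ that exists by a path of length three, called a \emph{link}.

Both $P_k$ and $Q_k$ carry $S_k$. The two inner nodes of a link carry the registers common to its ends. By (R1) and (R2), this set is $S_k$ for the link $Q_kP_k$, and $S_{k+M}$ for the other two links at $Q_k$. Let $H_h=B'_h[S]$.

\begin{lemma}\label{Hh}
The graph $H_h$ has cop number two. It has $\Theta(h4^h)$ nodes, maximum degree at most $3$ and diameter $O(h)$.
\end{lemma}

\begin{proof}
A node over $P_k$ or $Q_k$ has one neighbor along each of at most three links. An inner node of a link carries the same set as the other inner node, and lacks at most one register of the adjacent end. So a node over it has degree at most $1+2$. Each index $k$ accounts for at most eight base nodes, all carrying subsets of $S_k$, which gives the order. Every base node is within distance $O(w)$ of the cycle
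\[
Z:\quad Q_{wM},\ P_{wM+1},\ Q_{wM+1},\ \dots,\ P_{(w+1)M},\ Q_{wM},
\]
which has length $6M$ and carries nothing. This gives the diameter.

For $0\le k\le wM$, let $C_k$ consist of the nodes $Q_j$ with $j\ge k$, the nodes $P_j$ with $j>k$, and the links between them. Then $C_0=B'_h$ and $C_{wM}=Z$. We prove $c(C_k[S])\le2$ by downward induction, starting from the cycle $Z$.

Let $k<wM$, and consider two paths of length nine with the same ends:
\[
E:\ P_{k+M},\,Q_k,\,P_{k+1},\,Q_{k+1},\qquad
E':\ P_{k+M},\,Q_{k+M},\,P_{k+M+1},\,Q_{k+1}.
\]
The eight interior nodes of $E$ have degree two in $C_k$. Deleting them leaves $C_{k+1}$, which contains $E'$. Mapping $E$ onto $E'$ node by node therefore retracts $C_k$ onto $C_{k+1}$. The interior nodes carry the following sets.
\[
\begin{array}{c|cccc}
\text{position}&1,2&3&4,5&6,7,8\\\hline
E&S_{k+M}&S_k&S_{k+M}&S_{k+1}\\
E'&S_{k+M}&S_{k+M}&S_{k+2M}&S_{k+M+1}
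\end{array}
\]
Each lower entry is contained in the one above it. By Lemma \ref{lift}, there is a retraction $\rho$ of $C_k[S]$ onto $C_{k+1}[S]$.

We pass between these graphs in two steps. The nodes over $Q_k$ form pairs that differ only in the oldest register, and the members of a pair have the same neighbors in $C_k[S]$. First map one member of each pair to the other. This retraction removes an independent set. Then apply $\rho$ to the remaining graph. For each assignment of values to $S_{k+M}$, this removes a path over positions $1,\dots,5$ with one or two paths over positions $6,7,8$ attached to its end. Different assignments give different components, so the removed nodes induce a forest. Two applications of Lemma \ref{forest} complete the induction.

Finally, $H_h$ retracts onto $Z$. The robber escapes one cop by staying on $Z$ and evading the cop's image.
\end{proof}

\begin{lemma}\label{Htrack}
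$(B'_h,S)$ has an $h$-track.
\end{lemma}

\begin{proof}
Fix a register $m$. Whenever $m\in S_k$, put
\begin{align*}
\bar f(P_k)&=6f_m(k),&\bar f(Q_k)&=6f_m(k)+3,\\
\bar g(P_k)&=6g_m(k)+3,&\bar g(Q_k)&=6g_m(k).
\end{align*}
If both ends of a link carry $m$, then by Lemma \ref{fg}(1) each of $\bar f,\bar g$ differs by exactly three between them. Extend both functions linearly along such links.

A node carrying $m$ can have a neighbor not carrying $m$ only if it is an end of a link whose other end does not carry $m$. By Lemma \ref{fg}(2), it is then a node $Q_k$ with $g_m(k)=0$ or a node $P_k$ with $f_m(k)=0$. Thus $\min\{\bar f,\bar g\}$ is a margin for $m$.

Let $\gamma$ run repeatedly around the cycle
\[
Q_0,\ P_1,\ Q_1,\ \dots,\ P_{M-1},\ Q_{M-1},\ P_M,\ Q_0 ,
\]
writing register $m$ on each arrival at $P_m$, for $1\le m\le M-1$. The preceding node does not carry $m$, by (R2). Consecutive writing times differ by $6$, except for one gap of $12$ in each lap. Hence $s_a\le T<s_{a+h}$ implies $d=T-s_a\le6h+5$.

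For $m=m_a$, at time $s_a$ we have $\bar f=0$ and $\bar g=6(w-1)+3=12h+15$. As long as $\gamma$ carries $m$, each step raises $\bar f$ by one and lowers $\bar g$ by at most one. The register is kept on the first step, which lies on the link $P_mQ_m$, and afterwards as long as the margin is positive. So $\gamma_T$ carries $m$, with $\bar f(\gamma_T)=d$ and $\bar g(\gamma_T)\ge12h+15-d\ge d$. Apply (\ref{margin}).
\end{proof}

\subsection{The Separation}

The preceding lemmas combine to give the main theorem.

\begin{theorem}\label{main}
The following statements hold for $\cs$, and also with $\sigma$ in its place.
\begin{enumerate}
\item For infinitely many $n$ there is a cop-win graph $G$ with $n$ nodes, maximum degree at most $10$ and $\cs(G)=\Omega(\sqrt n/\log^{3/2}n)$.
\item For infinitely many $n$ there is a subcubic graph $G$ with $n$ nodes, $c(G)=2$ and $\cs(G)=\Omega(\sqrt n/\log^{3/2}n)$.
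\item For all integers $10\le\Delta<n$ there is a cop-win graph $G$ with at most $n$ nodes, maximum degree at most $\Delta$ and
\[
\cs(G)=\Omega\left(\frac{\sqrt{n\Delta}}{\log^{3/2}(2n/\Delta)}\right).
\]
\end{enumerate}
All these graphs have diameter $O(\log n)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{elude}, \ref{robber}, \ref{Gtrack} and \ref{Htrack}, both $\cs$ and $\sigma$ exceed $q2^{h-3}/h$ on $G_h^{(q)}$ and on $H_h^{(q)}$. For parts 1 and 2, take $q=1$ and use Lemmas \ref{Gh} and \ref{Hh}. The order is $n=\Theta(h4^h)$, so $2^h/h=\Theta(\sqrt n/\log^{3/2}n)$.

For part 3, let $q=\lfloor(\Delta+1)/11\rfloor$. If $n\ge qn_1$, take the largest $h$ with $qn_h\le n$. The graph $G_h^{(q)}$ is cop-win and has maximum degree at most $11q-1\le\Delta$. Since $n/\Delta=\Theta(h4^h)$, we have $h=O(\log(2n/\Delta))$ and $q2^h/h=\Theta(\sqrt{n\Delta}/h^{3/2})$. If $n<qn_1$, then $n=O(\Delta)$ and we take the complete graph on $\Delta+1$ nodes. There the robber eludes any $K<\Delta/2$ cops, because at most $2K+1$ nodes are forbidden to him in each round.
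\end{proof}

\begin{remark}\label{cubic}\normalfont
The cop number in part 2 cannot be lowered: a subcubic cop-win graph has $\cs\le4$. Suppose a dominated node $v$ of a subcubic graph lies on an induced cycle of length at least four. Its dominator lies off the cycle and is adjacent to $v$, to the two cycle neighbors of $v$, and to nothing else. So it can replace $v$ on the cycle, and deleting dominated nodes never destroys all such cycles. A subcubic cop-win graph is therefore chordal and has treewidth at most three. Four cops capture surely by advancing from bag to bag of a tree decomposition, towards the robber.
\end{remark}

\section{Upper Bounds on the Sure Cop Number}\label{sec4}

We now show that, for small diameter, only logarithmic factors can be gained in Theorem \ref{main}. The plan is the one Erde \cite{E} uses for TBCR: a single random cop intercepts any fixed robber walk with reasonable probability, and a union bound over all walks finishes the proof.

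Let $G$ have $n$ nodes, maximum degree $\Delta$ and diameter $D$. Put
\[
\kappa=\lceil\ln n\rceil,\qquad L=2D(\kappa+1)^2,\qquad p=\frac{e^{-3}}{\sqrt{n(\Delta+1)}} .
\]
We use natural logarithms for conditional mutual information $I(\cdot\,;\cdot\mid\cdot)$, and write $Y_{<t}=(Y_0,\dots,Y_{t-1})$.

\begin{lemma}\label{intercept}
Let $Y_0,\dots,Y_L$ be a random walk on $G$ with an arbitrary, known distribution. From any initial node, one cop has a randomized strategy, whose move in round $t$ uses only $Y_{<t}$ and private randomness, such that with probability at least $p$ he is at $Y_t$ at some time $t\le L$.
\end{lemma}

\begin{proof}
For $1\le t\le j\le L$ let $a(t,j)=I(Y_t;Y_j\mid Y_{<t})\ge0$. The chain rule and the degree bound give
\begin{equation}\label{budget}
\sum_{t=1}^ja(t,j)\le\ln n,\qquad a(j,j)\le\ln(\Delta+1).
\end{equation}
A \emph{schedule} is a sequence $j(t_0),\dots,j(T)$, with $t_0\ge1$ and $t\le j(t)\le L$, such that $j(T)=T$, consecutive terms differ by at most one, and the first $D$ terms exist and are equal. Its \emph{cost} is $\sum_{t=t_0}^Ta(t,j(t))$.

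\noindent\underline{\textbf{Part 1}}. We show that a schedule of cost $\theta$ yields success probability at least $e^{-\theta}$. The cop maintains a guess $Z_t$ for $Y_{j(t)}$. Having observed $y_{<t_0}$, he draws $Z_{t_0}$ from the law of $Y_{j(t_0)}$ given $Y_{<t_0}=y_{<t_0}$. For $t>t_0$ he draws $Z_t$ from the law of $Y_{j(t)}$ given
\[
Y_{<t}=y_{<t}\quad\text{and}\quad Y_{j(t-1)}=Z_{t-1}.
\]
If this event has probability zero, he sets $Z_t=Z_{t-1}$. The guesses form a walk, and the first $D$ of them coincide. The cop spends those $D$ rounds travelling to $Z_{t_0}$ and then follows the guesses. At time $T$ he is at $Z_T$.

Let $\mathbb P$ be the resulting law of $(y_0,\dots,y_T,Z_{t_0},\dots,Z_T)$. Define a second law $\mathbb Q$ in the same way, except that for $t\ge t_0$ the node $y_t$ is drawn, after $Z_t$, from the law of $Y_t$ given $Y_{<t}=y_{<t}$ and $Y_{j(t)}=Z_t$. By induction on $t$, under $\mathbb Q$ the pair $(y_{<t},Z_t)$ is distributed as $(Y_{<t},Y_{j(t)})$, and then $(y_{\le t},Z_t)$ is distributed as $(Y_{\le t},Y_{j(t)})$. In particular $\mathbb Q(Z_T=y_T)=1$.

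The factors for the guesses are the same in both laws. Hence, on the support of $\mathbb Q$, the law $\mathbb P$ is positive and
\[
\frac{\mathbb Q}{\mathbb P}=\prod_{t=t_0}^T
\frac{\Pr(Y_t=y_t\mid Y_{<t}=y_{<t},\,Y_{j(t)}=Z_t)}{\Pr(Y_t=y_t\mid Y_{<t}=y_{<t})}.
\]
The logarithm of the $t$-th factor has $\mathbb Q$-expectation $a(t,j(t))$. By Jensen's inequality,
\[
\mathbb P(Z_T=y_T)\ \ge\ \mathbb E_{\mathbb Q}\,\frac{\mathbb P}{\mathbb Q}\ \ge\ e^{-\theta}.
\]

\noindent\underline{\textbf{Part 2}}. We find a cheap schedule by averaging. Put $W=D(\kappa+1)$ and $L'=2\kappa W$, so that $L=L'+2W=(1+1/\kappa)L'$. Choose $T\in\{W,\dots,W+L'-1\}$ and $g\in\{1,\dots,2D\kappa\}$ uniformly and independently. Use the schedule ending at time $T$ whose successive \emph{gaps} $j(t)-t$ are
\[
g+D-1,\ g+D-2,\ \dots,\ g,
\]
followed by the positive terms of $g-2,g-4,\dots$, followed by $0$. Here $t_0=T-\lceil g/2\rceil-D+1\ge1$ and $j(t)\le T+\lfloor g/2\rfloor\le L$. After the first $D$ terms, $j$ drops by one at each step, except that it is unchanged in the last step if $g$ is odd. So this is indeed a schedule.

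For $\delta\ge0$ let $A_\delta=\frac1{L'}\sum_{j=\delta+1}^La(j-\delta,j)$. By (\ref{budget}),
\[
\sum_{\delta\ge0}A_\delta\le\Bigl(1+\frac1\kappa\Bigr)\ln n,\qquad
A_0\le\Bigl(1+\frac1\kappa\Bigr)\ln(\Delta+1).
\]
For fixed $g$, the average cost over $T$ is at most the sum of $A_\delta$ over the gaps used. A given $\delta\ge1$ is used at most once, and only if $g\equiv\delta\pmod 2$ or $\delta-D<g\le\delta$. This has probability at most $\frac12(1+1/\kappa)$. The expected cost is therefore at most
\begin{align*}
A_0+\frac12\Bigl(1+\frac1\kappa\Bigr)\sum_{\delta\ge1}A_\delta
&\le\frac12\Bigl(1+\frac1\kappa\Bigr)\Bigl(A_0+\sum_{\delta\ge0}A_\delta\Bigr)\\
&\le\frac12\Bigl(1+\frac1\kappa\Bigr)^2\ln\bigl(n(\Delta+1)\bigr)\\
&\le\frac12\ln\bigl(n(\Delta+1)\bigr)+3 .
\end{align*}
The last step uses $(1+1/\kappa)^2\le1+3/\kappa$ and $\ln(n(\Delta+1))\le2\kappa$. Some schedule costs no more than this, and Part 1 applies to it.
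\end{proof}

\begin{theorem}\label{upper}
Every connected graph $G$ with $n\ge2$ nodes, maximum degree $\Delta$ and diameter $D$ satisfies
\[
\cs(G)=O\bigl(D\sqrt{n\Delta}\,\log^2n\,\log(\Delta+1)\bigr).
\]
\end{theorem}

\begin{proof}
Fix the initial position. For each cop, consider the finite zero-sum game in which he picks a deterministic strategy for $L$ rounds, the robber picks a walk of $L$ steps from $y_0$, and the cop wins if they occupy the same node at some time. By Lemma \ref{intercept} and the minimax theorem, some distribution on the cop's deterministic strategies wins against \emph{each} walk with probability at least $p$.

Let $K$ cops draw their strategies independently. The expected number of walks that avoid all of them is at most $(\Delta+1)^Le^{-pK}$. This is less than one when $K>L\ln(\Delta+1)/p$. Some choice of $K$ deterministic strategies then captures the robber on every walk.
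\end{proof}

As in \cite{E}, guarding shortest paths \cite{AF} removes the diameter, at the price of a larger exponent.

\begin{corollary}\label{general}
Every connected graph $G$ with $n\ge2$ nodes and maximum degree $\Delta$ satisfies $\cs(G)=O(n^{3/4}\Delta^{1/4}\log^{3/2}n)$.
\end{corollary}

\begin{proof}
Let $d=(n/\Delta)^{1/4}/\ln^{3/2}n$. If $d<1$, use $n$ cops. Otherwise, suppose the robber is confined to a connected induced subgraph $H$, initially $G$, of diameter greater than $d$. Take a shortest path $u_0,\dots,u_\ell$ in $H$ with $\ell>d$, and put $\psi(v)=\min\{\operatorname{dist}_H(u_0,v),\ell\}$.

Three cops occupy $u_{b-1},u_b,u_{b+1}$, with indices truncated to $[0,\ell]$. In round $t$ they move $b$ one step towards $\psi(y_{t-1})$, or keep it if it already has that value. Since $\psi(y_t)$ changes by at most one per round, after finitely many rounds they have $b=\psi(y_{t-1})$ at the end of every round $t$. From then on the robber is captured if he visits the path, so he is confined to a component of $H$ minus the path.

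We repeat this at most $n/d$ times, until his component has diameter at most $d$. Further cops enter that component and apply Theorem \ref{upper}; one cop suffices if it is a single node. The total number of cops is $O(n/d+d\sqrt{n\Delta}\log^3n)$.
\end{proof}

\section{Related Work}\label{sec5}

Sure, almost sure and limit sure winning were distinguished for concurrent reachability games by de Alfaro, Henzinger and Kupferman \cite{AHK}. The corresponding cop numbers, and the problem of comparing them, come from \cite{KK}.

The closest earlier lower bound that we know concerns surrounding games \cite{B,CKM}. Jungeblut, Schneider and Ueckerdt \cite[Theorem 2]{JSU} proved that $\sigma$ is unbounded on subcubic graphs with $c=2$. This transfers to $\cs$, because $\sigma\le2\Delta\cs$: replace each CCCR cop by $\Delta$ cops on his current node and $\Delta$ cops on his previous node. Theorem \ref{main}(2) reaches nearly $\sqrt n$ in the same class of graphs, and Theorem \ref{main}(1) does so for cop-win graphs of bounded degree.

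Crytser, Komarov and Mackey \cite{CKM} conjectured that the \emph{containment number} $\xi$, for which cops occupy edges, satisfies $\xi\le\Delta\cdot c$. This was refuted in \cite{JSU}. Since $\sigma\le2\xi$ \cite[Theorem 3]{JSU}, our graphs show that it fails by a factor $n^{1/2-o(1)}$ even when $c=1$. In the other direction, $\sigma\le7$ on planar graphs \cite{BH}. The bibliography of \cite{BH} also lists a work entitled \emph{Simultaneous moves with cops and an insightful robber}, which we have not been able to consult.

Subcubic graphs with $c(G)\ge n^{1/2-\varepsilon}$ are constructed in \cite{HMG}. They have large sure cop number too, but that alone gives no gap between the two parameters. In our constructions, the nodes over the robber's cycle form a de Bruijn shift register with a clock. The potential in Lemma \ref{robber} is a discounted form of the Erd\H{o}s--Selfridge potential \cite{ES}.

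Erde \cite{E} proved $c(G)=O(D\sqrt n\ln n\ln(\Delta+1))$ and deduced the weak Meyniel conjecture. By Theorem \ref{main}, a bound on $c$ does not by itself bound $\cs$, which is why Section \ref{sec4} gives a full proof. We claim no novelty for the method of that section. What is specific to simultaneous moves is the factor $\sqrt\Delta$, which comes from the term $A_0$ in Lemma \ref{intercept}. Theorem \ref{main}(3) shows that this factor is needed, up to logarithms.

\section{Concluding Remarks}\label{sec6}

The equality of cop numbers in \cite{KK} depends heavily on randomization, even for one cop and bounded degree. Three questions remain.
\begin{enumerate}
\item What happens for large diameter? For bounded degree and unrestricted diameter, Theorem \ref{main} and Corollary \ref{general} place the largest value of $\cs/c$ between $n^{1/2-o(1)}$ and $n^{3/4+o(1)}$. We have determined the exponent only when the diameter is at most $n^{o(1)}$.
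\item What is the least $\Delta$ for which $\cs$ is unbounded on cop-win graphs of maximum degree at most $\Delta$? By Remark \ref{cubic} and Theorem \ref{main}, it lies between $4$ and $10$.
\item Are there cop-win graphs of bounded degree with $\cs(G)=\Omega(\sqrt n)$?
\end{enumerate}

\end{document}
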